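# EXACT WORST-CASE CONVERGENCE OF THE AUGMENTED LSQR METHOD IN SPECTRALLY WEIGHTED NORMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baglama, Reichel, and Richmond bounded the relative residual error of LSQR, augmented by the singular vectors of the $k$ smallest singular values, by $2\rho^j$ after $j$ steps. Here $\rho=(\kappa-1)/(\kappa+1)$, and $\kappa$ is the ratio of the extreme remaining singular values. For the solution error and for the residual of the normal equations, their theorem only gives $2\kappa\rho^j$. For matrices of full column rank and in exact arithmetic, we determine the exact worst case at every step when the initial and final errors are measured in any two norms weighted by functions of the singular values. For continuous weights, we also find the exact asymptotic constant when only the extreme remaining singular values are prescribed. The relative solution error is at most $4\rho^j$, and its asymptotic constant increases with $\kappa$ from $2$ to $16/(3\sqrt3)$. The worst relative residual of the normal equations equals $2\rho^j/(1-\rho^2)$. Both upper bounds extend to the harmonic Ritz augmentation of these authors, with a value of $\rho$ that depends on the accuracy of the vectors.

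**Key words.** LSQR, conjugate gradient method, augmentation, Krylov subspace, worst-case convergence, error bound, weighted Chebyshev approximation

**AMS subject classifications.** 65F10, 65F20, 41A50

## 1. Introduction.

This paper is concerned with the iterative solution of the least-squares (LS) problem

$$\min_{x\in\mathbb R^n}\|Ax-b\|, \tag{1.1}$$

in which $A\in\mathbb R^{\ell\times n}$ has full column rank and $\|\cdot\|$ is the Euclidean norm. We write $x^+$ for the solution and $r^+=b-Ax^+$ for its residual. An iterate $x_m$ has residual $r_m=b-Ax_m$. The singular values of $A$ are $0<\sigma_1\le\dots\le\sigma_n$, with right singular vectors $v_1,\dots,v_n$. All arithmetic is exact.

Small singular values slow down the LSQR method of Paige and Saunders [15]. Following Morgan [13], Baglama, Reichel, and Richmond [3] add the corresponding singular vectors to the solution subspace. Let $x_m$ minimize $\|Ax-b\|$ over

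$$x_0+\mathrm{span}\{v_1,\dots,v_k\}+\mathcal K_j(A^TA,A^Tr_0),\qquad j=m-k, \tag{1.2}$$

where $\mathcal K_j(H,g)=\mathrm{span}\{g,Hg,\dots,H^{j-1}g\}$. Their convergence theorem [3, Theorem 2.1] states that

$$\|r_m-r^+\|\le 2\rho^j\|r_0-r^+\|,\qquad \rho=\frac{\kappa-1}{\kappa+1},\qquad \kappa=\frac{\sigma_n}{\sigma_{k+1}}. \tag{1.3}$$

We assume that $\kappa>1$, since otherwise one step solves (1.1).

The bound (1.3) concerns only the norm that LSQR minimizes. One often needs the solution error $\|x_m-x^+\|$, while the stopping criterion in [3] uses $\|A^Tr_m\|$. Equivalence of norms turns (1.3) into the factor $2\kappa\rho^j$ for both quantities. For the solution error this is the textbook estimate for the conjugate gradient (CG) method; see, e.g., [16].

In the minimized norm the worst case is well understood. Greenbaum [8] determined it for every spectrum; see also Liesen and Tichý [12]. The analyses of deflated CG in [5, 11, 18] use this norm too. For other norms, Hestenes and Stiefel [10] proved that the solution error decreases monotonically. Nemirovskii [14] and Axelsson and Kaporin [2] obtained sublinear bounds that involve two different norms. Estrin, Orban, and Saunders [6] and Hallman [9] derived a posteriori bounds for the solution error. Chen and Meurant [4] compared the smallest Galerkin residual found so far with the minimal residual. We are not aware of an earlier determination of the worst case for general $j$ in a norm that the method does not minimize.

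We determine this worst case for every pair of spectrally weighted norms. For the two quantities above we prove, for $j\ge1$, that

$$\|x_m-x^+\|\le 2(1+\rho)\rho^j\|x_0-x^+\|,\qquad \|A^Tr_m\|\le\frac{2\rho^j}{1-\rho^2}\|A^Tr_0\|. \tag{1.4}$$

The first constant is less than $4$, so the factor $\kappa$ disappears. The second bound is attained for every $j$ and $\kappa$. We also strengthen (1.3) itself. Let $\sigma_*=(1+\rho)\sigma_{k+1}$, which is the harmonic mean of $\sigma_{k+1}$ and $\sigma_n$. If $\rho^{2j+1}\le1/e$, then

$$\|r_m-r^+\|\le2\rho^j\min\{\|r_0-r^+\|,\ \sigma_*\|x_0-x^+\|\}. \tag{1.5}$$

The second entry can be smaller than the first by the factor $(\kappa+1)/2$.

Section 2 derives the exact worst case for an arbitrary spectrum, and section 3 finds its asymptotic value on an interval. The solution error is treated in section 4 and the stopping criterion in section 5. Section 6 extends (1.4) to the inexact vectors computed by the algorithm of [3]. Section 7 contains concluding remarks.

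The rate $\rho$ cannot be improved when only $\kappa$ is known. Our gains are in the range of norms and in the factor multiplying $\rho^j$. The choice $k=0$ is allowed in sections 2–5 and gives results for standard LSQR and CG.

## 2. Worst-case convergence of augmented LSQR.

A *weight* is a function $F:(0,\infty)\to(0,\infty)$. It defines the norm

$$\|e\|_F^2=\sum_{i=1}^nF(\sigma_i^2)\,\sigma_i^2\,(v_i^Te)^2 .$$

For $e_m=x^+-x_m$, the weights $F(\lambda)=1/\lambda$, $1$, and $\lambda$ give $\|x_m-x^+\|$, $\|r_m-r^+\|$, and $\|A^Tr_m\|$, respectively.

Let $\mathcal P_j$ be the set of real polynomials $p$ of degree at most $j$ with $p(0)=1$. For a finitely supported positive measure $\mu$ on $(0,\infty)$, let $p_j$ minimize $\int p^2d\mu$ over $\mathcal P_j$. Minimizers are characterized by

$$\int\lambda^ip_j\,d\mu=0\quad(1\le i\le j),\qquad\text{equivalently}\qquad\int p_jq\,d\mu=\int p_j^2\,d\mu\quad(q\in\mathcal P_j). \tag{2.1}$$

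The values of $p_j$ on the support of $\mu$ are unique. They vanish if $\mu$ has at most $j$ atoms.

Since $A^Tr_0=A^TAe_0$, the errors of the vectors in (1.2) are $p(A^TA)e_0-y$, with $p\in\mathcal P_j$ and $y\in\mathrm{span}\{v_1,\dots,v_k\}$. The optimal $y$ removes the first $k$ components. With $\mu=\sum_{i>k}\sigma_i^2(v_i^Te_0)^2\delta_{\sigma_i^2}$, we therefore have, for any weights $F$ and $G$,

$$\|e_m\|_F^2=\int Fp_j^2\,d\mu,\qquad \|e_0\|_G^2\ge\int G\,d\mu. \tag{2.2}$$

Equality holds on the right when $e_0\perp v_1,\dots,v_k$. For $\Lambda\subset(0,\infty)$, define

$$C_j(\Lambda;F,G)=\sup_\mu\left(\frac{\int Fp_j^2\,d\mu}{\int G\,d\mu}\right)^{1/2},$$

where $\mu\neq0$ has finite support in $\Lambda$. If $\Lambda=\{\sigma_{k+1}^2,\dots,\sigma_n^2\}$, this is the supremum of $\|e_m\|_F/\|e_0\|_G$ over all $b$. If $\Lambda=[\sigma_{k+1}^2,\sigma_n^2]$, it is the supremum over all LS problems, of any size, with these two singular values prescribed.

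LEMMA 2.1. *Let $q\in\mathcal P_j$, and let $t$ be a number with $t>F$ on the support of $\mu$. Then*

$$\int Fp_j^2\,d\mu\le\frac{t^2}{4}\int\frac{q^2}{t-F}\,d\mu .$$

*Proof.* By (2.1), the left-hand side equals $\int\big(tp_jq-(t-F)p_j^2\big)d\mu$. The integrand is a concave quadratic in $p_j$ with maximum $t^2q^2/(4(t-F))$. □

The lemma uses that $p_j$ lies on the sphere in $L^2(\mu)$ with diameter $[0,q]$. This viewpoint goes back to the hypercircle method of Prager and Synge [17]. We now show that the lemma loses nothing in the worst case on $j+1$ points.

For a set $S=\{\lambda_0<\dots<\lambda_j\}\subset(0,\infty)$ and $t\ge\max_SF$, put

$$L_i=\prod_{l\ne i}\frac{\lambda_l}{|\lambda_l-\lambda_i|},\qquad D_S(t)=\sum_{i=0}^jL_i\sqrt{(t-F(\lambda_i))\,G(\lambda_i)} .$$

Lagrange interpolation gives

$$f(0)=\sum_{i=0}^j(-1)^iL_if(\lambda_i)\qquad\text{for polynomials $f$ of degree at most $j$.} \tag{2.3}$$

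THEOREM 2.2. *Let $F$ and $G$ be weights, let $j\ge1$, and let $\Lambda\subset(0,\infty)$ have more than $j$ points. Then*

$$C_j(\Lambda;F,G)=\sup_{S\subset\Lambda,\ |S|=j+1}\ \ \min_{t>\max_SF}\ \frac{t}{2D_S(t)}. \tag{2.4}$$

*For each $S$, the minimum is attained at any $t>\max_SF$ with $tD_S'(t)=D_S(t)$, and its value is realized by a measure on $S$.*

*Proof.* We begin with the upper bound. Let $\mu$ have more than $j$ atoms, normalize it by $\int G\,d\mu=1$, and fix its polynomial $p_j$. Consider the nonnegative measures $\nu$ on the support of $\mu$ that satisfy

$$\int G\,d\nu=1,\qquad\int\lambda^ip_j\,d\nu=0\quad(1\le i\le j).$$

They form a compact polytope containing $\mu$, and by (2.1) the polynomial $p_j$ is a minimizer for each of them. The linear functional $\int Fp_j^2d\nu$ is maximal at a vertex $\nu$. There are $j+1$ equality constraints, so this vertex is carried by a set $S\subset\Lambda$ of $j+1$ points.

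Write $F_i=F(\lambda_i)$ and $G_i=G(\lambda_i)$. For $t>\max_SF$, let $q$ be the polynomial of degree at most $j$ with

$$q(\lambda_i)=(-1)^i\sqrt{(t-F_i)G_i}\,/D_S(t).$$

Then $q(0)=1$ by (2.3), and Lemma 2.1 yields

$$\int Fp_j^2\,d\mu\le\int Fp_j^2\,d\nu\le\frac{t^2}{4D_S(t)^2}.$$

For the lower bound, fix $S$. The positive function $D_S(t)/t$ has slope tending to $+\infty$ as $t\downarrow\max_SF$, and it tends to zero as $t\to\infty$. Hence it has a stationary point. At any such point $t$, the number $D=D_S(t)$ satisfies

$$D=tD_S'(t)=\frac t2\sum_{i=0}^jL_i\sqrt{\frac{G_i}{t-F_i}} . \tag{2.5}$$

Put $y_i=\frac{t}{2D}\sqrt{G_i/(t-F_i)}$, so that $\sum_iL_iy_i=1$. Let $p$ have degree at most $j$ and values $p(\lambda_i)=(-1)^iy_i$, and let $\mu=\sum_i(L_i/y_i)\delta_{\lambda_i}$. By (2.3), we have $p(0)=1$ and $\int fp\,d\mu=f(0)$ whenever $\deg f\le j$. Thus $p$ satisfies (2.1). Moreover,

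$$\int G\,d\mu=\frac{2D^2}{t},\qquad\int Fp^2\,d\mu=t-\sum_{i=0}^jL_iy_i(t-F_i)=\frac t2 .$$

The quotient is $t^2/(4D^2)$. The upper bound, applied with $\Lambda=S$, shows that this $t$ attains the minimum in (2.4). □

For $F=G=1$ the minimum occurs at $t=2$, and (2.4) becomes Greenbaum's formula $\sup_S(\sum_iL_i)^{-1}$; see [8, 12]. That special case implies (1.3). The parameter $t$ accounts for the difference between the norm that is minimized and the norm that is measured.

## 3. Asymptotically sharp bounds.

Let $I=[\sigma_{k+1}^2,\sigma_n^2]$. In the proofs below we scale $A$ so that $\sigma_{k+1}=1-\rho$ and $\sigma_n=1+\rho$, and we substitute

$$\lambda=(1-\rho z)(1-\rho/z). \tag{3.1}$$

As $z=e^{\mathrm i\theta}$ runs over $0\le\theta\le\pi$, the variable $\lambda$ increases through $I$. The point $z=\rho$ corresponds to $\lambda=0$. Introduce the probability measure $\omega$ on $I$ and the associated geometric mean of a positive continuous function $V$,

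$$d\omega=\frac{\sigma_{k+1}\sigma_n\,d\lambda}{\pi\lambda\sqrt{(\lambda-\sigma_{k+1}^2)(\sigma_n^2-\lambda)}}=\frac{(1-\rho^2)\,d\theta}{\pi|1-\rho z|^2},\qquad\mathcal M(V)=\exp\int\log V\,d\omega .$$

We need the classical polynomials of Bernstein and Szegő; see [1, 19]. Let $W$ be a polynomial that is positive on $I$. By the Fejér–Riesz theorem [19, Section 1.2], $W(\lambda)=|h(z)|^2$ on $|z|=1$, where $h$ is a real polynomial without zeros in $|z|\le1$ and $h(0)>0$. The Poisson formula gives $\mathcal M(W)=h(\rho)^2$. For $2j\ge\deg h$, the expression

$$Q_j(\lambda)=\tfrac12\big(z^{-j}h(z)+z^jh(1/z)\big) \tag{3.2}$$

is a polynomial in $\lambda$ of degree at most $j$. It satisfies $|Q_j|\le\sqrt W$ on $I$, and $2\rho^jQ_j(0)\to\sqrt{\mathcal M(W)}$ as $j\to\infty$.

The function $\log h$ is analytic on the closed disk and real on $[-1,1]$. Therefore the argument of $z^{-j}h(z)$ passes continuously from $0$ to $-j\pi$ as $\theta$ goes from $0$ to $\pi$. This yields a set $S_j=\{\lambda_0<\dots<\lambda_j\}\subset I$ at whose points $z^{-j}h(z)$ is real and

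$$Q_j(\lambda_i)=(-1)^i\sqrt{W(\lambda_i)},\qquad\text{so that}\qquad\sum_{i=0}^jL_i\sqrt{W(\lambda_i)}=Q_j(0). \tag{3.3}$$

THEOREM 3.1. *Let the weights $F$ and $G$ be continuous on $I$, and let $t_0=\max_IF$. Then*

$$\lim_{j\to\infty}\frac{C_j(I;F,G)}{\rho^j}=\inf_{t>t_0}\frac{t}{\sqrt{\mathcal M(t-F)\,\mathcal M(G)}} . \tag{3.4}$$

*Proof.* Write $C_j=C_j(I;F,G)$, and denote the right-hand side of (3.4) by $\Gamma$. Let $V$ be positive and continuous on $I$, and let $W$ be a polynomial with $0<W\le V$ on $I$. By (2.3), every set $S\subset I$ of $j+1$ points satisfies $\sum_iL_i\sqrt{V(\lambda_i)}\ge Q_j(0)$. Letting $j\to\infty$, and then $W\to V$ uniformly, we obtain

$$\liminf_{j\to\infty}\ 2\rho^j\inf_S\sum_{i=0}^jL_i\sqrt{V(\lambda_i)}\ge\sqrt{\mathcal M(V)}. \tag{3.5}$$

The choice $V=(t-F)G$ and Theorem 2.2 give $\limsup C_j/\rho^j\le\Gamma$.

For the reverse inequality, fix a polynomial $W$ that is positive on $I$. By (3.3),

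$$\pi_j=Q_j(0)^{-1}\sum_{i=0}^jL_i\sqrt{W(\lambda_i)}\,\delta_{\lambda_i}$$

is a probability measure on $S_j$. We claim that $\pi_j\to\omega$ weakly. Let $\pi_\infty$ be a weak limit of a subsequence, and let $f$ be continuous. Applying (3.5) to $V=We^{2\varepsilon f}$ gives

$$\int e^{\varepsilon f}d\pi_\infty\ge\exp\Big(\varepsilon\int f\,d\omega\Big)\qquad(\varepsilon\in\mathbb R).$$

Equality holds at $\varepsilon=0$, so the derivatives agree there. Thus $\int f\,d\pi_\infty=\int f\,d\omega$, which proves the claim.

Since $\omega$ has support $I$, it follows that $\max_{S_j}F\to t_0$. The functions $t^{-1}\sqrt{(t-F)_+G/W}$, for $t\ge t_0/2$, depend continuously on $t$ in the maximum norm and tend to zero as $t\to\infty$. They form a relatively compact family, so their integrals with respect to $\pi_j$ converge uniformly in $t$. Taking $S=S_j$ in (2.4), we find

$$\limsup_{j\to\infty}\frac{\rho^j}{C_j}\le\sqrt{\mathcal M(W)}\ \sup_{t\ge t_0}\frac1t\int\sqrt{\frac{(t-F)G}{W}}\,d\omega . \tag{3.6}$$

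By uniform approximation, (3.6) holds for every positive continuous $W$.

Choose $W=(s-F)G$ with $s>t_0$. Then $\sqrt{\mathcal M(W)}\le s/\Gamma$. With $J(s)=\int(s-F)^{-1}d\omega$, the Cauchy–Schwarz inequality bounds the supremum in (3.6) by

$$\sup_{t\ge t_0}\ t^{-1}\sqrt{1+(t-s)J(s)}. \tag{3.7}$$

If $sJ(s)=2$ for some $s>t_0$, then (3.7) is at most $1/s$, because $1+2(t-s)/s\le t^2/s^2$. Hence $\limsup\rho^j/C_j\le1/\Gamma$.

Otherwise $sJ(s)<2$ for all $s>t_0$, since $sJ(s)$ is continuous and tends to $1$ at infinity. The expression in (3.7) is then at most $1/s$ for $t\ge s$, and at most $1/t_0$ for $t_0\le t\le s$. Thus $\limsup\rho^j/C_j\le s/(t_0\Gamma)$, and we let $s\downarrow t_0$. □

For $F=G=1$, the limit is $\inf_{t>1}t/\sqrt{t-1}=2$, the constant in (1.3). To evaluate other cases, note that a linear function $W>0$ on $I$ has a linear factor $h$, determined by its values at $\pm1$. Therefore

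$$\sqrt{\mathcal M(W)}=h(\rho)=\tfrac{1+\rho}{2}\sqrt{W(\sigma_{k+1}^2)}+\tfrac{1-\rho}{2}\sqrt{W(\sigma_n^2)} . \tag{3.8}$$

In particular, $\mathcal M(\lambda)=\sigma_*^2$.

## 4. Convergence of the solution error.

We next derive a bound that holds at every step. It rests on two lemmas, one for the early steps and one for the later steps. The first uses Nemirovskii's device [14] of dividing $p_j$ by the factor belonging to its smallest zero. For $F=1/\lambda$, its conclusion is contained in [10].

LEMMA 4.1. *If $\mu$ is supported in $I$ and $F$ is nonincreasing on $I$, then $\int Fp_j^2\,d\mu\le\int F\,d\mu$.*

*Proof.* We may assume that $j\ge1$ and that $\mu$ has more than $j$ atoms. By (2.1), $p_j$ is the $j$th orthogonal polynomial for $\lambda\,d\mu$, so it has $j$ simple zeros in $I$. Let $\vartheta$ be the smallest one, and put $q=p_j/(1-\lambda/\vartheta)\in\mathcal P_j$. By (2.1),

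$$\int Fp_j^2\,d\mu=\int\big((F-F(\vartheta))p_j^2+F(\vartheta)p_jq\big)\,d\mu .$$

For $\lambda<\vartheta$ we have $0\le p_j\le q\le1$, so the integrand is at most $F$. For $\lambda\ge\vartheta$ both of its terms are nonpositive. □

From now on, let $\eta=\log(1/\rho)$.

LEMMA 4.2. *If $j\ge0$ and $(2j+1)\eta\ge1$, then some $q\in\mathcal P_j$ satisfies*

$$\sqrt\lambda\,|q(\lambda)|\le2(1+\rho)\rho^j\sigma_{k+1}\qquad(\lambda\in I).$$

*Proof.* Put $\xi=\cos\theta$ and $\xi_0=\cosh\eta$. Then (3.1) gives $\lambda/\sigma_{k+1}^2=(\xi_0-\xi)/(\xi_0-1)$. Let $T_i$ denote the Chebyshev polynomials, and set

$$c_i=\cosh i\eta,\qquad u=(2j+1)\eta,\qquad s=(2j+1)\sinh\eta .$$

The Christoffel–Darboux formula and a direct summation give

$$K(\xi):=1+2\sum_{i=1}^jc_iT_i(\xi)=\frac{c_jT_{j+1}(\xi)-c_{j+1}T_j(\xi)}{\xi-\xi_0},\qquad K(\xi_0)=\frac{\sinh u+s}{2\sinh\eta}.$$

The numerator of the first quotient is the real part of $z^j(c_jz-c_{j+1})$. Its square is therefore at most

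$$c_j^2+c_{j+1}^2-2c_jc_{j+1}\xi=2c_jc_{j+1}(\xi_0-\xi)-\sinh^2\eta .$$

Hence $(\xi_0-\xi)K(\xi)^2\le2c_jc_{j+1}=\cosh u+\cosh\eta$. The polynomial $q=K(\xi)/K(\xi_0)$ belongs to $\mathcal P_j$ and satisfies

$$\frac{\lambda q(\lambda)^2}{\sigma_{k+1}^2}\le4(1+\cosh\eta)\frac{\cosh u+\cosh\eta}{(\sinh u+s)^2}. \tag{4.1}$$

Since $s\ge u\ge1$ and $s\ge\sinh\eta$, we have $\cosh\eta\le\sqrt2\,s$. Consequently,

$$2\sinh^2u+2s^2\ge\tfrac12e^{2u}+1\ge e^u\cosh u,\qquad 4s\sinh u\ge2(1-e^{-2})se^u\ge e^u\cosh\eta .$$

Adding these inequalities shows that the last quotient in (4.1) is at most $2e^{-u}$. Finally, $8(1+\cosh\eta)e^{-u}=4(1+\rho)^2\rho^{2j}$. □

With this $q$, (2.2) gives $\|r_m-r^+\|^2\le\int q^2d\mu\le4\sigma_*^2\rho^{2j}\|e_0\|^2$. Together with (1.3), this proves (1.5). Theorem 3.1, with $F=1$ and $G=1/\lambda$, shows that the constant $2\sigma_*$ cannot be reduced.

THEOREM 4.3. *Let $N\ge1$ be an integer. Assume that $F$ is nonincreasing and $\lambda^NF$ is nondecreasing on $I$. Then, for all $j\ge0$,*

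$$C_j(I;F,F)\le(2+2\rho)^N\rho^j .$$

*In particular, the minimizer $x_m$ over (1.2) satisfies*

$$\|x_m-x^+\|\le\frac{4\sigma_n}{\sigma_n+\sigma_{k+1}}\left(\frac{\sigma_n-\sigma_{k+1}}{\sigma_n+\sigma_{k+1}}\right)^{m-k}\|x_0-x^+\|. \tag{4.2}$$

*Proof.* Let $i=\lfloor j/N\rfloor$, and suppose first that $(2i+1)\eta\ge1$. Write $j$ as a sum of $N$ integers, each at least $i$. Let $q\in\mathcal P_j$ be the product of the corresponding polynomials from Lemma 4.2. Then

$$\int Fp_j^2\,d\mu\le F(\sigma_{k+1}^2)\int q^2\,d\mu\le\int\Big(\frac{\lambda}{\sigma_{k+1}^2}\Big)^Nq^2F\,d\mu\le(2+2\rho)^{2N}\rho^{2j}\int F\,d\mu .$$

If $(2i+1)\eta<1$, then $\eta<1$ and $j\eta<N(i+1)\eta<N$. Thus $(2+2\rho)^N\rho^j>\big((2+2/e)/e\big)^N>1$, and Lemma 4.1 applies. The bound (4.2) is the case $F=1/\lambda$, $N=1$. □

The LSMR method [7] minimizes $\|A^Tr\|$, which amounts to replacing $\mu$ by $\lambda\,d\mu$. Theorem 4.3, with $F=1/\lambda$ and $F=1/\lambda^2$, therefore bounds the relative residual error of LSMR on (1.2) by $4\rho^j$ and its relative solution error by $16\rho^j$.

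*Example 4.1.* Let $\kappa=10^4$, and suppose that the solution error is to be reduced by the factor $10^{-4}$. The estimate $2\kappa\rho^j$ guarantees this after about $95{,}600$ steps. The bound (4.2) does so after about $53{,}000$ steps. □

The next theorem gives the exact asymptotic constant. It also shows which power weights admit a constant independent of $\kappa$.

THEOREM 4.4. *For the solution error,*

$$\lim_{j\to\infty}\frac{C_j(I;1/\lambda,1/\lambda)}{\rho^j}=c(\rho):=\min_{0<w\le1}\frac{(1+w)(1+\rho^2w)}{\sqrt w}.$$

*The function $c$ increases strictly from $c(0)=2$ to $c(1)=16/(3\sqrt3)\approx3.079$. Furthermore, for real $s$, the quotient $C_j(I;\lambda^s,\lambda^s)/\rho^j$ is bounded uniformly in $j$ and $\kappa$ if and only if $s\le0$.*

*Proof.* By Theorem 3.1, the limit is the infimum of $t\sigma_*^2/\sqrt{\mathcal M(t\lambda-1)}$ over $t>\sigma_{k+1}^{-2}$. These $t$ are parametrized by

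$$t\sigma_*^2=(1+w)(1+\rho^2w)/w,\qquad0<w<1/\rho .$$

Since $\sigma_*=(1+\rho)\sigma_{k+1}=(1-\rho)\sigma_n$, we have

$$t\sigma_{k+1}^2-1=\frac{(1-\rho w)^2}{w(1+\rho)^2},\qquad t\sigma_n^2-1=\frac{(1+\rho w)^2}{w(1-\rho)^2}.$$

Now (3.8) gives $\mathcal M(t\lambda-1)=1/w$. The resulting function $(1+w)(1+\rho^2w)/\sqrt w$ increases for $w\ge1$, which proves the formula. It also increases strictly with $\rho$. Its minimum lies at $w=1$ when $\rho=0$ and at $w=1/3$ when $\rho=1$.

For $s\le0$, uniform boundedness follows from Theorem 4.3. For $s>0$, we use $\mathcal M(t-\lambda^s)\le t$ and $t>\sigma_n^{2s}$ in (3.4). The limit is then at least $(\sigma_n/\sigma_*)^s=((\kappa+1)/2)^s$. □

Thus (1.3) is false for the solution error with the constant $2$, for every $\kappa>1$, but it is true with the constant $4$.

Bounds that exploit clusters or outliers in $\Lambda=\{\sigma_{k+1}^2,\dots,\sigma_n^2\}$ are based on

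$$E_j=\min_{p\in\mathcal P_j}\max_\Lambda|p| .$$

These bounds also carry over to the solution error, but in general with a delay.

THEOREM 4.5. *For every finite $\Lambda\subset(0,\infty)$ and every $j\ge1$,*

$$C_{2j-1}(\Lambda;1/\lambda,1/\lambda)\le3E_j .$$

*For every $j\ge2$ and $\delta>0$, there is a finite set $\Lambda$ with $E_j\le\delta$ and $C_{2j-2}(\Lambda;1/\lambda,1/\lambda)\ge1-\delta$.*

*Proof.* If $E_j=0$, the method terminates within $j$ steps. If $E_j>1/3$, Lemma 4.1 applies. Assume that $0<E_j\le1/3$, and put $a=\min\Lambda$.

By the alternation theorem, the extremal polynomial $p$ takes the values $\pm E_j$ alternately at points $\lambda_0<\dots<\lambda_j$ of $\Lambda$. It has one zero between each two consecutive points. Let $\vartheta$ be its smallest zero and write $p=(1-\lambda/\vartheta)f$. Since $p$ decreases on $[0,\vartheta]$, we have $\lambda_0=a$.

We claim that $\vartheta<2a$. Otherwise $f(a)\le2E_j\le2/3$. The function $\log f$ is concave on $[0,\lambda_1]$ and vanishes at $0$, so $f(\lambda_1)\le f(a)^{\lambda_1/a}$. With $y=\lambda_1/\vartheta-1>0$, we get

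$$\tfrac12f(a)\le E_j=yf(\lambda_1)\le yf(a)^{2+2y}.$$

Hence $\frac12\le\frac23\,y\,(4/9)^y\le\frac{2}{3e\log(9/4)}<\frac13$, a contradiction.

Let $q=pf\in\mathcal P_{2j-1}$ and $\lambda\in\Lambda$. If $\lambda\le2\vartheta$, then $|f(\lambda)|\le1$, so $(\lambda/\vartheta)q^2\le2E_j^2$. If $\lambda\ge2\vartheta$, then $|q|=p^2/(\lambda/\vartheta-1)$, so $(\lambda/\vartheta)q^2\le2E_j^4$. In both cases $\lambda q^2\le4aE_j^2$. Therefore

$$\int\lambda^{-1}p_{2j-1}^2\,d\mu\le a^{-1}\int q^2\,d\mu\le4E_j^2\int\lambda^{-1}d\mu .$$

For the second assertion, fix $j$ and let $a\downarrow0$ in

$$\Lambda=\{a\}\cup\{i,\ i+a^{5/4}:\ 1\le i\le j-1\}.$$

The polynomial $(1-\lambda/a)\prod_{i=1}^{j-1}(1-\lambda/i)$ shows that $E_j=O(a^{1/4})$. Apply Theorem 2.2 with $2j-2$ steps and $S=\Lambda$. Here $L_0=1+O(a)$, and $L_i=O(a^{-1/4})$ for $i\ge1$. For $t>1/a$, we have

$$\frac2t\sqrt{\frac{t-1/a}{a}}\le1,\qquad\frac2t\sqrt{\frac{t-1/\lambda_i}{\lambda_i}}\le2\sqrt a\quad(i\ge1).$$

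Thus $2D_S(t)/t\le1+O(a^{1/4})$ uniformly in $t$, and the assertion follows. □

## 5. The stopping criterion.

The iterations in [3] end when $\|A^Tr_m\|/\|A^Tr_0\|$ falls below a tolerance. The worst case of this quotient has a closed form.

THEOREM 5.1. *For every $j\ge1$,*

$$C_j(I;\lambda,\lambda)=\frac{2\rho^j}{1-\rho^2}=\frac{(\kappa+1)^2}{2\kappa}\,\rho^j ,$$

*and the supremum is attained.*

*Proof.* Let $t=2(1+\rho^2)$, so that $t-\lambda=|1+\rho z|^2>0$ on $I$. Then $W=(t-\lambda)\lambda$ has the factor $h(z)=1-\rho^2z^2$. Since $h(\pm1/\rho)=0$, (3.2) gives $Q_j(0)=\rho^{-j}(1-\rho^4)/2$. By (2.3), $D_S(t)\ge Q_j(0)$ for every $S\subset I$ of $j+1$ points. Theorem 2.2 yields

$$C_j(I;\lambda,\lambda)\le\frac{t}{2Q_j(0)}=\frac{2\rho^j}{1-\rho^2}.$$

For the set $S_j$ in (3.3), we have $D_{S_j}(t)=Q_j(0)$. It remains to verify (2.5) for this set. Define

$$R(\lambda)=\frac{(z-1/z)\big(z^{-j}h(z)-z^jh(1/z)\big)}{2(\rho-1/\rho)} .$$

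This is a polynomial in $\lambda$ of degree at most $j+1$ that vanishes on $S_j$. The points $z=\rho$ and $z=-\rho$ correspond to $\lambda=0$ and $\lambda=t$, and they give $R(0)=Q_j(0)$ and $R(t)=-Q_j(t)$. Hence $(Q_j+R)/(t-\lambda)$ is a polynomial of degree at most $j$. Applying (2.3) to it, we obtain

$$\frac{2Q_j(0)}{t}=\sum_{i=0}^jL_i\sqrt{\frac{\lambda_i}{t-\lambda_i}},$$

which is (2.5). □

For $j=1$ this is the Kantorovich inequality. The theorem shows that a factor of order $\kappa$ is unavoidable at each prescribed step.

The stopping test, however, is met as soon as one quotient is small. For the smallest quotient up to step $j$, the result of Chen and Meurant [4] gives the bound $2\sqrt{j+1}\,\rho^j$. Applying their averaging argument to the last steps only replaces $\sqrt{j+1}$ by a multiple of $\sqrt\kappa$, and this order is sharp for large $j$.

THEOREM 5.2. *For every $j\ge1$, the minimizers over (1.2) satisfy*

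$$\min_{0\le i\le j}\|A^Tr_{k+i}\|\le3\sqrt\kappa\,\rho^j\|A^Tr_0\| .$$

*For every $j\ge1$ and $\kappa>1$, there is an LS problem for which the left-hand side is at least $\min\{1,\sqrt{\kappa/2}\,\rho^j\}\|A^Tr_0\|>0$.*

*Proof.* Put $\gamma_i^2=\|A^Tr_{k+i}\|^2=\int\lambda p_i^2\,d\mu$ and $\gamma=\min_{i\le j}\gamma_i$. We may assume that $\mu$ has more than $j$ atoms. The polynomials $p_0,\dots,p_i$ are orthogonal for $\lambda\,d\mu$, and $\mathcal P_i$ consists of their affine combinations. Hence

$$\varepsilon_i:=\min_{p\in\mathcal P_i}\int\lambda p^2\,d\mu=\Big(\sum_{l=0}^i\gamma_l^{-2}\Big)^{-1}.$$

Multiplication by a scaled Chebyshev polynomial shows that $\varepsilon_j\le\varepsilon_{j-d}/\cosh^2(d\eta)$ for $d\le j$. In particular, $\varepsilon_j\le4\rho^{2j}\gamma_0^2$.

Take $d=\lceil1/\eta\rceil$. Since $\eta\ge2/\kappa$, we have $d\le\lceil\kappa/2\rceil\le\kappa$. If $j\ge d$, then

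$$d/\gamma^2\ge1/\varepsilon_j-1/\varepsilon_{j-d}\ge\tanh^2(1)/\varepsilon_j .$$

If $j<d$, then $d/\gamma^2\ge1/\varepsilon_j$. The upper bound follows from $2\coth1<3$ and $\gamma_0\le\|A^Tr_0\|$.

For the lower bound, take $e_0\perp v_1,\dots,v_k$, and let $\lambda\,d\mu$ be the $(j+1)$-point Gauss rule for $\omega$. Use $h(z)=1-\rho z$ in (3.2), so that $Q_i=\cos i\theta-\rho\cos(i-1)\theta$ for $i\ge1$. The function $Q_i/|h|^2=\mathrm{Re}(z^i/h(z))$ equals $\cos i\theta$ plus terms of higher frequency. Thus $Q_i$ is orthogonal for $\omega$ to all polynomials of lower degree, and $\int Q_i^2d\omega=(1-\rho^2)/2$.

The Gauss rule is exact up to degree $2j+1$, so $p_i=Q_i/Q_i(0)$ for $1\le i\le j$. Since $Q_i(0)=\rho^{-i}(1-\rho^2)/2$, we obtain $\gamma_0=1$ and

$$\gamma_i^2=\frac{2\rho^{2i}}{1-\rho^2}\ge\frac\kappa2\,\rho^{2j}\qquad(1\le i\le j).\qquad\square$$

## 6. Augmentation with harmonic Ritz vectors.

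The algorithm of [3] does not have exact singular vectors. It computes harmonic Ritz vectors of $AA^T$ and augments the solution subspace by the associated right vectors. Let these be the orthonormal columns of $Y\in\mathbb R^{n\times k}$. Let $x_0$ now denote the iterate at the start of a restart cycle or of the final LSQR stage, and put $H=A^TA$ and $g=A^Tr_0$.

If the bidiagonalization does not break down and $g\ne0$, then [3, (3.13), (3.26), and Theorem 5.1] give

$$Y^Tg=0,\qquad HY=YB+gf^T \tag{6.1}$$

for some $B\in\mathbb R^{k\times k}$ and $f\in\mathbb R^k$. The subsequent iterates minimize $\|Ax-b\|$ over

$$x_0+\mathcal R(Y)+\mathcal K_j(H,g),\qquad j=m-k, \tag{6.2}$$

where $\mathcal R(Y)$ is the range of $Y$. The structure (6.1) preserves the form of our bounds, however inaccurate the vectors are.

THEOREM 6.1. *Let $Y$ have $k\ge1$ orthonormal columns and satisfy (6.1) with $g\ne0$. Let $\zeta$ be the largest principal angle between $\mathcal R(Y)$ and $\mathrm{span}\{v_1,\dots,v_k\}$, and define $\tau>0$ and $\tilde\rho$ by*

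$$\frac1{\tau^2}=\frac{\sin^2\zeta}{\sigma_1^2}+\frac{\cos^2\zeta}{\sigma_{k+1}^2},\qquad\tilde\rho=\frac{\sigma_n-\tau}{\sigma_n+\tau}.$$

*Then, for $j\ge1$, the minimizer $x_m$ over (6.2) satisfies*

$$\frac{\|r_m-r^+\|}{\|r_0-r^+\|}\le2\tilde\rho^j,\qquad\frac{\|A^Tr_m\|}{\|A^Tr_0\|}\le\frac{2\tilde\rho^j}{1-\tilde\rho^2},\qquad\frac{\|x_m-x^+\|}{\|x_0-x^+\|}\le2(1+\tilde\rho)\tilde\rho^j .$$

*Proof.* The matrix $B=Y^THY$ is positive definite. Let $\tilde H=H-HYB^{-1}Y^TH$, so that

$$e^T\tilde He=\min_{y\in\mathcal R(Y)}\|A(e-y)\|^2 .$$

Thus $0\le\tilde H\le H$, and the null space of $\tilde H$ is $\mathcal R(Y)$. Let $v\perp\mathcal R(Y)$ be a unit eigenvector of $\tilde H$ with eigenvalue $\lambda$. From $\tilde HH^{-1}v=v$ we obtain $1/\lambda=v^TH^{-1}v$. The component of $v$ in $\mathrm{span}\{v_1,\dots,v_k\}$ has norm at most $\sin\zeta$, so $1/\lambda\le1/\tau^2$. The nonzero eigenvalues of $\tilde H$ therefore lie in $[\tau^2,\sigma_n^2]$.

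By (6.1), the ranges of $HY$ and $H-\tilde H$ lie in $\mathcal R(Y)+\mathrm{span}\{g\}$. Induction on $j$ gives

$$\mathcal R(Y)+\mathcal K_j(H,g)=\mathcal R(Y)+\mathcal K_j(\tilde H,g).$$

Write $\tilde e=e-YY^Te$. Both $e=e_0$ and $e=e_m$ satisfy $Y^THe=0$, by (6.1) and by optimality, respectively. Hence $He=\tilde H\tilde e$ and $\|Ae\|^2=\tilde e^T\tilde H\tilde e$ for both vectors. In particular, $g=\tilde H\tilde e_0$. It follows that $\tilde e_m=p(\tilde H)\tilde e_0$, where $p$ minimizes $\tilde e_0^T\tilde Hp(\tilde H)^2\tilde e_0$ over $\mathcal P_j$.

This is the situation of section 2, with a measure supported in $[\tau^2,\sigma_n^2]$. The first two bounds now follow from (1.3) and Theorem 5.1. Theorem 4.3 gives

$$\|\tilde e_m\|\le2(1+\tilde\rho)\tilde\rho^j\|\tilde e_0\|. \tag{6.3}$$

It remains to bound the component in $\mathcal R(Y)$. For $e=e_0$ and $e=e_m$, (6.1) yields

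$$0=Y^THe=BY^Te+(g^Te)f,\qquad\text{so that}\qquad Y^Te=-(g^Te)B^{-1}f .$$

We have $g^Te_0=\|Ae_0\|^2$. Optimality gives $(e_0-e_m)^THe_m=0$, so $g^Te_m=e_0^THe_m=\|Ae_m\|^2$. Since $\|Ae_m\|/\|Ae_0\|\le\min\{1,2\tilde\rho^j\}$, we conclude that

$$\|Y^Te_m\|=\frac{\|Ae_m\|^2}{\|Ae_0\|^2}\,\|Y^Te_0\|\le2\tilde\rho^j\|Y^Te_0\| .$$

Together with (6.3) and $\|e\|^2=\|\tilde e\|^2+\|Y^Te\|^2$, this proves the third bound. □

The first bound is of the kind known for deflated CG; see Saad, Yeung, Erhel, and Guyomarc'h [18], and Kahl and Rittich [11] for estimates in terms of an angle. The contribution here is the other two bounds. The estimate in [3, Theorem 2.2] treats one inexact vector without assuming (6.1), and it contains a term that does not decay with $m$. No such term occurs in Theorem 6.1.

## 7. Conclusion.

For augmentation by exact singular vectors, we have extended the residual bound of [3] to an exact worst-case formula for any two spectrally weighted norms. For continuous weights, we have also found its asymptotic value on an interval. The relative solution error is at most $4\rho^j$, and the worst relative residual of the normal equations is exactly $2\rho^j/(1-\rho^2)$. Both upper bounds persist, with $\tilde\rho$ in place of $\rho$, for the vectors that the algorithm computes.

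We have not determined the smallest constant for the solution error that is valid for all $j$ and $\kappa$ at once. By Theorems 4.3 and 4.4, it lies between $16/(3\sqrt3)$ and $4$. The effect of rounding errors is not covered by our analysis.
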